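# A Superlinearly Convergent Newton Method for Subanalytic Monotone Inclusions without Uniqueness, Nondegeneracy, Error Bound or Differentiability Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the inclusion $0\in F(x)+T(x)$, where $T$ is maximal monotone, $F$ is locally Lipschitz and monotone on the domain of $T$, and both have subanalytic graphs. We give a Newton method that converges Q-superlinearly on every solvable problem of this kind, for almost every choice of an anchor point. After finitely many restarts, each iteration uses one evaluation of the data, one generalized Jacobian and one system of linear equations. No uniqueness, nondegeneracy, error bound or differentiability condition is imposed. If a local error bound holds and the data are strongly semismooth, a second method converges Q-quadratically at the same cost, again for almost every anchor. Finally, we show that no deterministic method based on values and Jacobians can guarantee a fixed order greater than one on the whole subanalytic class.

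## 1 Introduction

The monotone inclusion problem asks for a vector $x\in\Re^n$ with

$$0\in F(x)+T(x), \tag{1.1}$$

where $T:\Re^n\rightrightarrows\Re^n$ is maximal monotone, and $F:\Re^n\to\Re^n$ is locally Lipschitz and monotone on $\operatorname{dom}T$. If $T$ is the normal cone mapping of the nonnegative orthant, (1.1) is the monotone nonlinear complementarity problem (NCP). Other choices give variational inequalities and the optimality systems of convex and semidefinite programs. The choice $T=0$ covers fixed point problems for nonexpansive mappings, such as the Douglas–Rachford mapping. We assume throughout that the solution set $X^*$ is nonempty and that the graphs of $F$ and $T$ are subanalytic. This admits all analytic $F$ and all semialgebraic data.

Let $J:=(I+T)^{-1}$, and define the normal map [21] by

$$H(z):=F(J(z))+z-J(z).$$

The solutions of (1.1) are the points $J(z)$ with $H(z)=0$. The mapping $H$ is nonsmooth in general, and its zeros need not be isolated. We want to solve $H(z)=0$ superlinearly at the cost of the ordinary Newton method: one evaluation, one generalized Jacobian and one linear system per iteration.

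The semismooth Newton method [20] does this when the generalized Jacobians at a solution are nonsingular. For smooth equations, the Levenberg–Marquardt method needs only a local error bound [25]. Nonsmoothness and nonuniqueness together are harder. For the monotone NCP, Dan, Yamashita and Fukushima [6] identify the degenerate indices and then solve a differentiable overdetermined system. They need one error bound for the NCP and another for that system, and they ask for a milder condition ensuring the second.

Later work assumes error bounds for the individual smooth pieces [12], or an error bound together with smoothness near the solution or on an active manifold [13]. Charisopoulos and Davis [4] use an error bound, uniform semismoothness along the solution set, and up to $n$ linearizations per iteration. The methods of [11, 15] require Lipschitzian or Hölderian error bounds and solve a linearized inclusion in each step. For polyhedral projection problems, Ding, Feng and Li [7] use the problem structure to move to a point with a nonsingular generalized Jacobian.

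We prove three results. Our algorithms depend on a point $a\in\Re^n\setminus X^*$, called the *anchor*.

- Under the standing assumptions alone, and for almost every anchor, an extrapolated Newton method restarts only finitely often. It then converges with a Q-order greater than one, at the cost per iteration described above (Theorem 3.1).
- If also a local error bound holds and $H$ is strongly semismooth, a Levenberg–Marquardt variant does the same with Q-order two (Theorem 4.1). In particular, for subanalytic $F$, the second error bound of [6] and the identification of indices can both be dispensed with.
- The order in the first result must depend on the problem, whichever deterministic method based on values and Jacobians is used (Theorem 5.1).

These results are asymptotic and assume exact arithmetic. They do not cover the smooth but non-subanalytic mappings allowed in [6].

In [6], differentiability is gained by changing the system. We gain it by choosing how the solution set is approached. Every point near the Tikhonov regularization path with anchor $a$ lies exactly on the path of a nearby anchor. For almost every $a$, these paths depend analytically on the anchor, uniformly up to their endpoints. Hence the regularized equation has an analytic local *inverse*, and this is enough for Newton's method.

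Two ingredients have precedents. Generic anchors appear in probability-one homotopy methods for smooth mappings [5], and generic perturbations are known to make semialgebraic optimization problems regular [9]. Here the problem is not perturbed, and the limit may be arbitrarily degenerate. Expansions in fractional powers of a path parameter have been used for analytic and polynomial systems [14, 18], linear complementarity problems [23] and semidefinite programs [1, 17]. In those works the path is defined by smooth equations.

Section 2 collects background material. Section 3 treats the general case, and Section 4 the case with an error bound. Section 5 bounds the attainable order, and Section 6 lists open questions.

## 2 Preliminaries

We write $B(a,\rho)$ for the open ball with center $a$ and radius $\rho$. The letters $C$ and $c$ denote positive constants that may change between occurrences. They may depend on the problem and on the anchor, but not on the path parameter or the iteration counters.

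### 2.1 The regularization path

Let $A:=F+T$. This operator is maximal monotone. Indeed, the closure $K$ of $\operatorname{dom}T$ is convex, we have $A=(F+N_K)+T$, and the sum rule applies [22, 12.41, 12.44, 12.48]. Hence $X^*$ is closed and convex. Let $p$ be the projection onto $X^*$, and put

$$P(a):=p(a)-F(p(a)).$$

The mapping $z\mapsto(J(z),H(z))$ is a bijection from $\Re^n$ onto the graph of $A$, with inverse $(x,v)\mapsto x+v-F(x)$. In particular, $J(P(a))=p(a)$ and $H(P(a))=0$.

For an anchor $a$ and $t>0$, define

$$R_t(z):=H(z)+t\,(J(z)-a).$$

The unique zero of $R_t$ is

$$Z(a,t):=X(a,t)+t\,(a-X(a,t))-F(X(a,t)),\qquad X(a,t):=(I+t^{-1}A)^{-1}(a).$$

The resolvent $X(\cdot,t)$ is nonexpansive and fixes $X^*$, and $X(a,t)\to p(a)$ as $t\downarrow0$ [2, Theorem 23.44]. Therefore $Z(a,t)\to P(a)$. Moreover, $Z(\cdot,t)$ is bounded and Lipschitz on bounded sets, uniformly in $t\in(0,1]$.

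The mapping $Z(\cdot,t)$ is a homeomorphism of $\Re^n$, with inverse $z\mapsto J(z)+H(z)/t$. Thus, for all $b$ and $z$,

$$R_t(Z(b,t))=t\,(b-a),\qquad z=Z\big(a+R_t(z)/t,\;t\big). \tag{2.1}$$

The second identity gives

$$\|R_t(z)\|\le t\le1\ \Longrightarrow\ \|z-Z(a,t)\|\le C\,\|R_t(z)\|/t. \tag{2.2}$$

### 2.2 Subanalytic sets and mappings

We call a set or mapping *definable* if it is globally subanalytic. The following facts can be found in [8].

- Semialgebraic sets and bounded subanalytic subsets of $\Re^d$ are definable. Definability is preserved by Boolean operations, products and projections.
- A definable subset of $\Re^d$ has dimension less than $d$ if and only if it has empty interior, and if and only if it has measure zero.
- Definable mappings do not increase dimension.
- A definable mapping on an open subset of $\Re^d$ is analytic, with locally constant rank, outside a closed definable set of dimension less than $d$.

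In particular, the restrictions of $F,J,H,p,P$ to balls are definable, and so is $Z$ on $B(0,k)\times(0,1)$ for every $k$.

We also use the Puiseux theorem with parameters, due to Pawłucki [19]. The form below follows from his theorem by analytic cell decomposition, or from the preparation theorem of [16].

**Theorem 2.1** *Let $\Omega\subseteq\Re^d$ be a bounded open definable set, and let $g:\Omega\times(0,1)\to\Re^N$ be bounded and definable. Then there are a positive integer $q$ and a closed definable set $\Sigma$ of dimension less than $d$ with the following property. For each $\bar u\in\Omega\setminus\Sigma$, there is an analytic mapping $\hat g$ on a neighborhood of $(\bar u,0)$ in $\Re^{d+1}$ such that $g(u,s^q)=\hat g(u,s)$ at all points of that neighborhood with $s>0$.*

For $d=0$, this is the usual Puiseux expansion of a bounded definable curve.

### 2.3 Generalized Jacobians

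The algorithms use matrices $V(z)$ and $W(z)$ as generalized Jacobians of $H$ and $J$. We require only that there be a subanalytic set $E\subset\Re^n$ with empty interior such that $H$ and $J$ are differentiable outside $E$ and

$$V(z)=H'(z),\qquad W(z)=J'(z)\qquad\forall z\notin E. \tag{2.3}$$

Arbitrary elements of the Clarke Jacobians satisfy (2.3), since $H$ and $J$ are analytic outside a closed set of this kind. If $F$ is continuously differentiable, one may take $V(z)=F'(J(z))W(z)+I-W(z)$.

The usual steps with these matrices can be slow even on a very simple problem.

**Example 2.1** Let $l_1,l_2\in\Re^2$ be unit vectors with $l_1^Tl_2=1/2$, and write $u_i=l_i^Tx$. Let $T=0$ and $F=\nabla f$, where

$$f(x)=\min_{v\in\Re^2}\left\{\tfrac12\|v\|_\infty^2+\tfrac12\|u-v\|^2\right\}.$$

Then $F$ is monotone, piecewise linear and positively homogeneous, and its only zero is $0$. Hence $\|F(x)\|\ge c\|x\|$.

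Where $|u_2|<|u_1|/2$, we have $f(x)=u_1^2/4$. There, a Levenberg–Marquardt or regularized Newton step with parameter $0<\mu\le1/400$ maps $(u_1,u_2)$ to

$$(u_1^+,u_2^+)=\big(\theta u_1,\ u_2-(1-\theta)u_1/2\big),\qquad 0<\theta\le1/100.$$

If $|u_2|<|u_1|/10$, then $|u_2^+|\ge|u_1|/3$ and $|u_1^+|<|u_2^+|/10$. The same situation therefore recurs with the indices exchanged, and convergence from this open cone is at best linear.

## 3 Proposed algorithm and its convergence properties

This section uses only the standing assumptions and (2.3).

### 3.1 Differentiability near the regularization path

**Definition 3.1** *An anchor $a\notin X^*$ is* regular with index $q$ *if there are $\rho\in(0,1)$ and a mapping $\hat Z$, analytic on a neighborhood of the closure of $B(a,\rho)\times(0,\rho)$, such that*

$$Z(b,s^q)=\hat Z(b,s)\notin E\qquad\forall (b,s)\in B(a,\rho)\times(0,\rho).$$

**Lemma 3.1** *The regular anchors contain an open subset of $\Re^n\setminus X^*$ of full measure.*

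**Proof:** Fix an integer $k$, and let $\chi_E$ be the characteristic function of $E$. Apply Theorem 2.1 on $B(0,k)\times(0,1)$ to

$$g(b,t)=\big(Z(b,t),\ \chi_E(Z(b,t))\big).$$

Let $a\in B(0,k)\setminus(\Sigma\cup X^*)$. For small $\rho$, the first component gives the required $\hat Z$. The second component of $g(b,s^q)$ is continuous on the connected set $B(a,\rho)\times(0,\rho)$, so it is constant there. Since $Z(\cdot,t)$ is a homeomorphism and $E$ has empty interior, this constant is $0$. Thus $a$ is regular. Taking the union over $k$ proves the lemma. □

The next lemma is the basic estimate for the Newton step. Its exponents do not depend on how degenerate the problem is.

**Lemma 3.2** *Let $a$ be regular with index $q$. If $0<t<\rho^q$ and $\|R_t(z)\|<\rho t$, then $V(z)+tW(z)$ is nonsingular, and the point*

$$\hat z:=z-\big(V(z)+tW(z)\big)^{-1}R_t(z)$$

*satisfies*

$$\|\hat z-Z(a,t)\|\le C\,\|R_t(z)\|^2/t^2. \tag{3.1}$$

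**Proof:** Put $b:=a+R_t(z)/t\in B(a,\rho)$. By (2.1), $z=Z(b,t)\notin E$. Hence $R_t$ is differentiable at $z$, with Jacobian $V(z)+tW(z)$. Differentiating the first identity in (2.1) with respect to $b$, we get

$$\big(V(z)+tW(z)\big)\,D_bZ(b,t)=tI.$$

So the matrix is nonsingular, and

$$\hat z=Z(b,t)+D_bZ(b,t)(a-b).$$

The second derivatives of $\hat Z$ are bounded on $B(a,\rho)\times(0,\rho)$. Taylor's formula therefore gives $\|\hat z-Z(a,t)\|\le C\|a-b\|^2$, which is (3.1). □

### 3.2 The algorithm

The algorithm decreases $t$ superlinearly and uses extrapolation to stay in the region where Lemma 3.2 applies. The index $q$ is guessed, and a failed test leads to a new guess.

**Algorithm EN**

**Step 0:** Choose an anchor $a\notin X^*$ and a sequence $\{q_j\}$ of positive integers that takes every value infinitely often, such as $1,1,2,1,2,3,\ldots$. Set $j:=1$.

**Step 1:** [Restart] Set $m:=6q_j$ and $\lambda:=1+1/(18q_j)$. Choose $t_1\in(0,2^{-j}]$, and define $t_{k+1}:=t_k^\lambda$ and $s_k:=t_k^{1/q_j}$. Find points $\hat z^1,\ldots,\hat z^m$ with

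$$\|R_{t_i}(\hat z^i)\|\le t_i^7,\qquad i=1,\ldots,m. \tag{3.2}$$

Set $k:=m+1$.

**Step 2:** [Extrapolation] Set

$$z^k:=\sum_{i=k-m}^{k-1}\ell_{i,k}\,\hat z^i,\qquad \ell_{i,k}:=\prod_{\substack{l=k-m\\ l\ne i}}^{k-1}\frac{s_k-s_l}{s_i-s_l}.$$

**Step 3:** If $V(z^k)+t_kW(z^k)$ is singular, or if the inequality

$$\|R_{t_k}(z^k)\|\le t_k^4 \tag{3.3}$$

fails, set $j:=j+1$ and go to Step 1.

**Step 4:** [Newton step] Solve $\big(V(z^k)+t_kW(z^k)\big)d=-R_{t_k}(z^k)$. Set $\hat z^k:=z^k+d$ and $k:=k+1$, and go to Step 2. □

One pass through Steps 2–4 evaluates $H,J,V,W$ at the single point $z^k$ and solves one linear system.

Step 1 is a finite task, because it asks for approximate solutions of the strongly monotone inclusions $0\in A(x)+t_i(x-a)$. For example, the forward-backward iteration with a sufficiently small step produces pairs $(x,v)$ with $v\in A(x)$ and $v+t_i(x-a)\to0$. One then takes $\hat z^i=x+v-F(x)$. The analysis does not depend on the method used in this step.

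### 3.3 Convergence theorem

**Theorem 3.1** *Let the standing assumptions and (2.3) hold. Let the anchor $a$ be regular, which is the case for almost every $a\notin X^*$. Then Algorithm EN executes Step 1 only finitely many times.*

*Let $\{z^k\}$ and $\lambda>1$ be the sequence and the parameter after the last restart, and put $z^*:=P(a)$. Then $z^k\to z^*$, and the limits*

$$\lim_{k\to\infty}\frac{\|z^{k+1}-z^*\|}{\|z^k-z^*\|^\lambda}\qquad\text{and}\qquad\lim_{k\to\infty}\frac{\|H(z^{k+1})\|}{\|H(z^k)\|^\lambda}$$

*exist and are finite and positive. The points $J(z^k)$ converge to $p(a)$, the solution nearest to $a$, and $\|J(z^k)-p(a)\|\le\|z^k-z^*\|$.*

**Proof:** Let $q$ be an index of $a$, and suppose that there are infinitely many restarts. Then there are arbitrarily large $j$ with $q_j=q$. We show that, for such a $j$ large enough, Step 3 never causes a restart. This will be a contradiction.

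Write $\zeta(s):=\hat Z(a,s)$. For large $j$ we have $s_1<\rho$, so that $Z(a,t_i)=\zeta(s_i)$. We also have $s_{i+1}/s_i=s_i^{\lambda-1}\le1/2$ for all $i$. Let $C_1$ be the larger of the constants in (2.2) and (3.1). We prove by induction that the algorithm produces $\hat z^i$ for every $i$, and that

$$\|\hat z^i-\zeta(s_i)\|\le C_1t_i^6. \tag{3.4}$$

For $i\le m$, this follows from (2.2) and (3.2).

Let $k>m$, and assume (3.4) for all $i<k$. Each factor of $\ell_{i,k}$ has absolute value at most $s_l/|s_i-s_l|\le2$, so $|\ell_{i,k}|\le2^m$. The remainder formula for Lagrange interpolation, applied to each component of $\zeta$, gives

$$\Big\|\sum_{i=k-m}^{k-1}\ell_{i,k}\,\zeta(s_i)-\zeta(s_k)\Big\|\le C\prod_{i=k-m}^{k-1}|s_k-s_i|\le Cs_{k-m}^m=Ct_{k-m}^6.$$

Together with (3.4), this yields $\|z^k-\zeta(s_k)\|\le C_2t_{k-m}^6$, where $C_2$ is independent of $j$ and $k$. Since $t_k=t_{k-m}^{\lambda^m}$ and $\lambda^m\le e^{1/3}<7/5$, we obtain

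$$\|z^k-\zeta(s_k)\|\le C_2\,t_k^{30/7}.$$

The mapping $R_{t_k}$ vanishes at $\zeta(s_k)$, and the mappings $R_t$ with $t\le1$ have a common Lipschitz constant on each bounded set. Because $30/7>4$, inequality (3.3) holds once $t_1$ is below a threshold independent of $k$. For large $j$ we also have $t_k^4<\rho t_k$. Lemma 3.2 then shows that the matrix in Step 3 is nonsingular and that

$$\|\hat z^k-\zeta(s_k)\|\le C_1t_k^8/t_k^2=C_1t_k^6.$$

This completes the induction, so there are only finitely many restarts.

After the last restart, (3.3) holds for all $k>m$, whatever the final value of $q_j$. By (2.2),

$$\|z^k-Z(a,t_k)\|\le Ct_k^3. \tag{3.5}$$

Hence $z^k\to z^*$ and

$$H(z^k)/t_k=a-J(z^k)+O(t_k^3)\ \longrightarrow\ a-p(a)\ne0.$$

Since $t_{k+1}=t_k^\lambda$, the assertion on the residuals follows.

In the same way, $H(Z(a,t))/t\to a-p(a)$. As $H$ is locally Lipschitz and $H(z^*)=0$, we get $\|Z(a,t)-z^*\|\ge ct$ for small $t$. The Puiseux expansion of the path therefore gives

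$$\|Z(a,t)-z^*\|=\beta t^\alpha(1+o(1)),\qquad\beta>0,\quad0<\alpha\le1.$$

By (3.5), $\|z^k-z^*\|=\beta t_k^\alpha(1+o(1))$, so the first limit in the theorem equals $\beta^{1-\lambda}$. The last assertion holds because $J$ is nonexpansive. □

We add three comments on Algorithm EN.

- If an index $q$ of the anchor is known, the same proof applies with $q_j\equiv q$. The Q-order is then $1+1/(18q)$, in every dimension.
- For a fixed problem and a regular anchor, accuracy $\varepsilon$ is reached in $O(\log\log(1/\varepsilon))$ Newton steps, after an amount of work that does not depend on $\varepsilon$.
- A random choice of the anchor can be avoided. Let restart $j$ use a rational anchor $a_j$, arranged so that every pair in $\mathbb Q^n\times\{1,2,\ldots\}$ occurs infinitely often as $(a_j,q_j)$, and stop if $a_j\in X^*$. Unless $X^*=\Re^n$, Lemma 3.1 provides a regular rational anchor, so the restarts end. The second half of the proof applies to any anchor outside $X^*$. This gives a deterministic superlinearly convergent method for every problem satisfying the standing assumptions.

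## 4 Quadratic convergence under an error bound

We now raise the order to two under the following conditions.

**Assumption 4.1** *Each zero of $H$ has a neighborhood on which $\operatorname{dist}(J(z),X^*)\le\kappa\|H(z)\|$ for some $\kappa>0$.*

**Assumption 4.2** *For each zero $\bar z$ of $H$ and each $d\in\Re^n$, we have $H(\bar z+td)=tH'(\bar z;d)+O(t^2)$ as $t\downarrow0$.*

For $x=J(z)$, nonexpansiveness of $J$ gives $\|x-J(x-F(x))\|\le\|H(z)\|$. Thus Assumption 4.1 follows from a local error bound for the natural residual, and in particular from the first error bound of [6].

Assumption 4.2 holds when $F$ and $J$ are strongly semismooth [10, Section 7.4]. Examples are a mapping $F$ with locally Lipschitz Jacobian, combined with the projection $J$ onto a polyhedron or onto the semidefinite cone [24].

### 4.1 Coordinates near the solution set

Almost every point of $\Re^n\setminus X^*$ has a neighborhood on which $p$ and $P$ are analytic and of constant rank. By the rank theorem, $\Re^n\setminus X^*$ is therefore covered, up to a null set, by countably many open subsets $U$ with the following properties.

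- The sets $p(U)$ and $P(U)$ are embedded analytic submanifolds, and $p$ and $P$ are submersions from $U$ onto them.
- After a permutation of coordinates, $P(U)=\{(y,\psi(y))\mid y\in Y\}$. Here $Y\subseteq\Re^r$ is an open ball and $\psi$ is analytic near its closure.

We allow $r=0$, in which case $P(U)$ is a point. We have $r<n$, because $H$ vanishes on $P(U)$, while for $a\in U$ it does not vanish at the points $Z(a,t)$ tending to $P(a)$.

The error bound places the path within $O(t)$ of the solution set. Monotonicity places it within $O(t)$ of the manifold $P(U)$, which may have much smaller dimension.

**Lemma 4.1** *Under Assumption 4.1, $\operatorname{dist}(Z(a,t),P(U))=O(t)$ for each $a\in U$.*

**Proof:** Let $M:=p(U)$, and choose $\epsilon>0$ with $B(a,2\epsilon)\subseteq U$. We first show that

$$p(b+\epsilon\nu)=p(b) \tag{4.1}$$

for every $b\in B(a,\epsilon)$ and every unit vector $\nu$ normal to $M$ at $p(b)$.

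Let $L$ be the affine normal space of $M$ at $p(b)$, and consider the fiber $\{b'\in B(a,2\epsilon)\mid p(b')=p(b)\}$. It lies in $L$, because $M\subseteq X^*$ and so $p(b)$ is the point of $M$ nearest to each such $b'$. It is a submanifold of the same dimension as $L$, so it is open in $L$. It is also closed in the convex set $L\cap B(a,2\epsilon)$. Hence it equals that set, and (4.1) follows.

Write $x_t:=X(a,t)$. For small $t$, this point has a nearest point in $M$. Since $p$ is a submersion and $x_t\to p(a)$, the nearest point can be written as $p(b_t)$ with $b_t\to a$. The vector $e_t:=x_t-p(b_t)$ is normal to $M$ at $p(b_t)$.

Suppose $e_t\ne0$, and put $\nu:=e_t/\|e_t\|$. By (4.1), the vector $b_t+\epsilon\nu-p(b_t)$ is normal to the convex set $X^*$ at $p(b_t)$. It is bounded, so Assumption 4.1 gives

$$\big(b_t+\epsilon\nu-p(b_t)\big)^Te_t\le C\operatorname{dist}(x_t,X^*)\le Ct.$$

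Since $t(a-x_t)\in A(x_t)$ and $0\in A(p(b_t))$, monotonicity gives $(a-x_t)^Te_t\ge0$. Subtracting, we find

$$\epsilon\|e_t\|+(b_t-a)^Te_t+\|e_t\|^2\le Ct.$$

As $b_t\to a$, this implies $\|e_t\|=O(t)$. Finally,

$$Z(a,t)-P(b_t)=e_t+t(a-x_t)-\big(F(x_t)-F(p(b_t))\big)=O(t).\qquad\Box$$

For $u=(y,w)\in Y\times\Re^{n-r}$, define

$$\begin{aligned}
\phi(y,w)&:=(y,\psi(y)+w), & g(u,t)&:=H(\phi(y,tw))/t,\\
g_0(u)&:=\lim_{t\downarrow0}g(u,t), & \Phi(u)&:=J(\phi(y,0))+g_0(u).
\end{aligned}$$

The mapping $\phi$ is a diffeomorphism of $Y\times\Re^{n-r}$, and the first two derivatives of $\phi$ and $\phi^{-1}$ are bounded. For bounded $w$ and $t\in(0,1)$, the mapping $g$ is bounded and definable, and it is Lipschitz in $w$ uniformly in $(y,t)$. The limit $g_0(u)$ is the directional derivative $H'(\phi(y,0);(0,w))$, so it is positively homogeneous in $w$.

**Lemma 4.2** *Let Assumptions 4.1 and 4.2 hold. For almost every $a\in U$, there is a point $\bar u=(\bar y,\bar w)$ with $\phi(\bar y,0)=P(a)$ such that:*

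(i) *On a fixed neighborhood of $\bar u$, the mappings $\Phi$, $g_0$ and $g(\cdot,t)$ for small $t$ are analytic, and*

$$\|g(u,t)-g_0(u)\|+\|D_ug(u,t)-g_0'(u)\|\le Ct.$$

(ii) *$\Phi(\bar u)=a$, and $\Phi'(\bar u)$ is nonsingular.*

**Proof:** For each integer $k$, apply Theorem 2.1 on $\Omega_k:=Y\times B(0,k)$ to the pair $\big(g(u,t),J(\phi(y,0))\big)$. Let $\Sigma_k$ be the part of the exceptional set that lies in $\Omega_k$. Then $\Phi$ is analytic on $\Omega_k\setminus\Sigma_k$. For every $k$, we discard the following anchors.

(a) Those for which $P(a)=\phi(y,0)$ and the fiber $\{w\mid(y,w)\in\Sigma_k\}$ has nonempty interior. Such $y$ form a null set by Fubini's theorem, and there are none if $r=0$. Since $P$ is a submersion, these anchors form a null set.

(b) Those in $\Phi(\Sigma_k)$. This definable set has dimension less than $n$.

(c) The critical values of $\Phi$ on $\Omega_k\setminus\Sigma_k$. They form a null set by Sard's theorem.

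Let $a$ be one of the remaining anchors, and let $P(a)=\phi(\bar y,0)$. For small $t$, write $Z(a,t)=\phi(y_t,tw_t)$. Then $y_t\to\bar y$. By Lemma 4.1 and the Lipschitz continuity of $\phi^{-1}$, the vectors $w_t$ are bounded. Choose a sequence of values $t\downarrow0$ along which $w_t$ tends to some $\bar w$, and choose $k>\|\bar w\|$.

Whenever $(\bar y,w)\in\Omega_k\setminus\Sigma_k$, we have $g(y_t,w,t)\to g_0(\bar y,w)$. By (a), such $w$ are dense in $B(0,k)$. Since $g$ is uniformly Lipschitz in $w$, it follows that $g(y_t,w_t,t)\to g_0(\bar y,\bar w)$ along the sequence. On the other hand,

$$g(y_t,w_t,t)=H(Z(a,t))/t\ \longrightarrow\ a-p(a)=a-J(\phi(\bar y,0)).$$

Thus $\Phi(\bar u)=a$. By (b), $\bar u\notin\Sigma_k$, and by (c), $\Phi'(\bar u)$ is nonsingular. This proves (ii).

Near $(\bar u,0)$, the mapping $g(u,s^q)$ is given by a convergent series $\sum_{i\ge0}g_i(u)s^i$ with analytic coefficients. Assumption 4.2 gives $g(u,t)-g_0(u)=O(t)$ for each fixed $u$, so $g_i\equiv0$ for $0<i<q$. Hence $g(u,s^q)-g_0(u)$ is $s^q$ times an analytic mapping, which proves (i). □

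### 4.2 The algorithm

No extrapolation is needed now. The algorithm takes a Levenberg–Marquardt step that aims at a small residual in the direction $a-J(z)$ instead of the residual zero. This keeps the iterates in the region described by Lemma 4.2.

**Algorithm LM**

**Step 0:** Choose an anchor $a\notin X^*$. Set $j:=1$.

**Step 1:** [Restart] Choose $t_1\in(0,j^{-4}/2]$, and find $z^1$ with $\|R_{t_1}(z^1)\|\le t_1^2$. Set $k:=1$.

**Step 2:** Set $t_{k+1}:=j^2t_k^2$ and $V_k:=V(z^k)$. Solve

$$\big(V_k^TV_k+t_kI\big)d^k=-V_k^TR_{t_{k+1}}(z^k),$$

and set $z^{k+1}:=z^k+d^k$.

**Step 3:** If

$$\|d^k\|\le jt_k\qquad\text{and}\qquad\|R_{t_{k+1}}(z^{k+1})\|\le\frac{t_{k+1}}{2j}\,\|J(z^{k+1})-a\|, \tag{4.2}$$

set $k:=k+1$ and go to Step 2. Otherwise set $j:=j+1$ and go to Step 1. □

The values of $H$ and $J$ computed in Step 3 are reused in Step 2, so an iteration evaluates the data at one new point. The choice of $t_1$ ensures that $t_{k+1}\le t_k/2$ and $t_{k+1}\le t_k^{3/2}$.

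### 4.3 Convergence theorem

We first analyze a single step.

**Lemma 4.3** *Let $a$ and $\bar u$ be as in Lemma 4.2. There is a constant $C_0$ such that the following holds for all $u=(y,w)$ close to $\bar u$, all small $t>0$, and all $t_+\in(0,t^{3/2}]$. Suppose that $z:=\phi(y,tw)\notin E$, and let*

$$V:=V(z),\qquad d:=-(V^TV+tI)^{-1}V^TR_{t_+}(z).$$

*Then $\|d\|\le C_0t$, and $z+d=\phi(y_+,t_+w_+)$ with*

$$\|y_+-y\|\le C_0t,\qquad\|w_+-\bar w\|\le C_0\big(\|w-\bar w\|^2+\|y-\bar y\|+t^2/t_+\big).$$

**Proof:** Put $S:=\phi'(y,tw)$ and $G:=D_wg(u,t)$. Differentiating $H(\phi(y,tw))=t\,g(u,t)$ gives

$$VS=\big[\,tD_yg(u,t)\ \ \ G\,\big]. \tag{4.3}$$

The matrix $D_wg_0(\bar u)=D_w\Phi(\bar u)$ has full column rank. By Lemma 4.2 (i), it follows that $\|G\xi\|\ge c\|\xi\|$ for all $\xi$, and that $D_yg$ is bounded. Hence $V$ has $n-r$ singular values bounded below by a positive constant, and its other $r$ singular values are $O(t)$.

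We compare $d$ with the step $\tilde d:=(0,\,t_+\bar w-tw)$, which satisfies $S\tilde d=\tilde d$ and $\|\tilde d\|\le Ct$. Its linearized residual is

$$e:=R_{t_+}(z)+V\tilde d=t\big(g(u,t)-Gw\big)+t_+\big(J(z)+G\bar w-a\big).$$

Homogeneity gives $D_wg_0(u)w=g_0(u)$. Therefore $g(u,t)-Gw=O(t)$, and

$$G\bar w=g_0(u)+D_wg_0(u)(\bar w-w)+O(t)=g_0(y,\bar w)+O(\|w-\bar w\|^2+t).$$

Moreover, $J(z)=J(\phi(y,0))+O(t)$ and $\Phi(y,\bar w)-a=O(\|y-\bar y\|)$. Consequently,

$$\|e\|\le Ct^2+Ct_+\big(\|w-\bar w\|^2+\|y-\bar y\|\big). \tag{4.4}$$

In particular, $\|e\|\le Ct^{3/2}$.

By the definition of $d$,

$$d-\tilde d=-(V^TV+tI)^{-1}(V^Te+t\tilde d).$$

Hence $\|d-\tilde d\|\le\|e\|/(2\sqrt t)+\|\tilde d\|\le Ct$, and so $\|d\|\le Ct$. Every singular value $\sigma$ of $V$ satisfies $t\sigma/(\sigma^2+t)\le Ct$, because either $\sigma\ge c$ or $\sigma\le Ct$. Thus

$$\|V(d-\tilde d)\|\le\|e\|+Ct\|\tilde d\|\le\|e\|+Ct^2.$$

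Write $S^{-1}(d-\tilde d)=(\eta,\xi)$. Then $\|\eta\|\le Ct$, and (4.3) gives

$$c\|\xi\|\le\|G\xi\|\le\|e\|+Ct^2.$$

Finally, Taylor's formula for $\phi^{-1}$ yields

$$\phi^{-1}(z+d)=(y,tw)+S^{-1}d+O(t^2)=(y+\eta,\ t_+\bar w+\xi)+O(t^2).$$

The assertions now follow from (4.4). □

**Theorem 4.1** *Let the standing assumptions, (2.3), and Assumptions 4.1 and 4.2 hold. For almost every anchor $a\notin X^*$, Algorithm LM executes Step 1 only finitely many times. After the last restart, $\{z^k\}$ converges Q-quadratically to a zero $z^*$ of $H$, and $\{\|H(z^k)\|\}$ converges Q-quadratically to $0$. The points $J(z^k)$ converge to the solution $J(z^*)$ of (1.1).*

**Proof:** Almost every anchor is regular and satisfies the conclusion of Lemma 4.2 for some $U$. Fix such an anchor. We show that (4.2) never fails when $j$ is large enough.

Put $\Phi_t(u):=J(\phi(y,tw))+g(u,t)$. For $u$ near $\bar u$ and small $t$,

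$$\|\Phi_t(u)-\Phi(u)\|\le Ct,\qquad R_t(\phi(y,tw))=t\big(\Phi_t(u)-a\big). \tag{4.5}$$

We first locate $z^1$. By (2.1), $z^1=Z(b,t_1)$ with $\|b-a\|\le t_1$. Let $\Phi^{-1}$ be the local inverse of $\Phi$ at $\bar u$. For a suitable constant $C_1$ and small $t_1$, the continuous mapping

$$u\mapsto\Phi^{-1}\big(b+\Phi(u)-\Phi_{t_1}(u)\big)$$

sends the closed ball of radius $C_1t_1$ about $\bar u$ into itself. By Brouwer's theorem it has a fixed point $u_1=(y_1,w_1)$, and then $\Phi_{t_1}(u_1)=b$. This equation says that $\phi(y_1,t_1w_1)=Z(b,t_1)=z^1$.

We claim that, for large $j$, every iterate has the form $z^k=\phi(y_k,t_kw_k)$ with

$$\|y_k-\bar y\|\le C_1t_1+C_0\sum_{i<k}t_i\le j^{-2},\qquad\|w_k-\bar w\|\le3C_0\,j^{-2}. \tag{4.6}$$

The second inequality for $y_k$ holds for large $j$ because $\sum_it_i\le2t_1\le j^{-4}$. The case $k=1$ follows from $\|u_1-\bar u\|\le C_1t_1$.

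By (4.5), any iterate satisfying (4.6) also satisfies

$$\|R_{t_k}(z^k)\|\le Cj^{-2}t_k. \tag{4.7}$$

For large $j$, it follows from (2.1) and the regularity of $a$ that $z^k\notin E$. So Lemma 4.3 applies at $z^k$. It gives the required bound for $y_{k+1}$, and, when $j\ge3C_0$,

$$\|w_{k+1}-\bar w\|\le C_0\big(9C_0^2j^{-4}+j^{-2}+j^{-2}\big)\le3C_0\,j^{-2}.$$

Thus (4.6) and (4.7) hold for $k+1$. For large $j$, we also have $\|d^k\|\le C_0t_k\le jt_k$ and $\|J(z^{k+1})-a\|\ge\|p(a)-a\|/2$. Hence (4.2) holds. All the thresholds on $j$ are independent of $k$. This proves the claim and shows that the restarts end.

Now let $j$ have its final value. By (4.2), the sequence $\{z^k\}$ converges to a point $z^*$ with $\|z^k-z^*\|\le2jt_k$. Moreover, for $k\ge2$,

$$\tfrac12\,t_k\|J(z^k)-a\|\le\|H(z^k)\|\le\tfrac32\,t_k\|J(z^k)-a\|.$$

So $H(z^*)=0$, which gives $J(z^*)\in X^*$ and $J(z^*)\ne a$. Thus $\|H(z^k)\|/t_k$ is bounded above and away from zero for large $k$. Since $H$ is locally Lipschitz, the same is true of $\|z^k-z^*\|/t_k$. The theorem follows from $t_{k+1}=j^2t_k^2$. □

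## 5 A bound on the attainable order

The order obtained in Section 3 tends to one as the index grows. We show that this cannot be avoided, even for strongly monotone equations in one variable. The proof adapts the interpolation argument used for smooth root finding by Brent, Winograd and Wolfe [3].

By a *deterministic method* we mean any rule that chooses $x^{k+1}\in\Re$ from the data $(x^i,F(x^i),F'(x^i))$, $i=1,\ldots,k$.

**Theorem 5.1** *Let $q$ be an odd positive integer, and let $\Lambda:=1+3/\sqrt q$. For every deterministic method, there is a continuously differentiable subanalytic function $F:\Re\to\Re$ with $2/3\le F'\le2$ such that, for some constant $C$,*

$$|F(x^k)|\ge\exp(-C\Lambda^k)\qquad\forall k\ge1.$$

*For this $F$ and $T=0$, every anchor other than the solution is regular with index $q$.*

**Proof:** We construct $\Gamma=F^{-1}$ as a limit of continuously differentiable functions $\Gamma_k$ with $|\Gamma_k'-1|\le1/2$, starting from $\Gamma_0(v)=v$. For power series we use the submultiplicative norm $\|\sum_ic_is^i\|_*:=\sum_i2^i|c_i|$.

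Suppose that $\Gamma_k$ has been constructed. Suppose also that the method, applied to $\Gamma_k^{-1}$, receives nonzero values $v_1,\ldots,v_k$ and then chooses $x^{k+1}$. Let $\sigma_1,\ldots,\sigma_N$, where $N\le k+2$, list the numbers $1$, $-1$, and $v_i^{1/q}$ for those $i$ with $|v_i|<1$. Put

$$\omega(s):=\prod_{l=1}^N(1-s/\sigma_l)^2,\qquad\delta:=\omega Q,$$

where $Q$ is the Taylor polynomial of degree $q-1$ of $1/\omega$ at $0$. Then $\delta(s)=1+O(s^q)$.

Define $\Delta(v):=\delta(v^{1/q})$ for $|v|\le1$, and $\Delta(v):=0$ otherwise. This function is continuously differentiable, with $\Delta(0)=1$ and $|\Delta'|\le\|\delta\|_*$. Both $\Delta$ and $\Delta'$ vanish at $v_1,\ldots,v_k$. Set

$$\epsilon_k:=2^{-k-2}/\|\delta\|_*,\qquad\Gamma_{k+1}:=\Gamma_k\pm\epsilon_k\Delta,$$

with the sign chosen so that $|x^{k+1}-\Gamma_{k+1}(0)|\ge\epsilon_k$. Since $\sum_{k\ge0}2^{-k-2}=1/2$, the bound on the derivative is preserved. The data at $x^1,\ldots,x^k$ are unchanged, and the new value $v_{k+1}:=\Gamma_{k+1}^{-1}(x^{k+1})$ satisfies $|v_{k+1}|\ge2\epsilon_k/3$.

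The functions $\Gamma_k$ and their derivatives converge uniformly. The limit $\Gamma$ satisfies $1/2\le\Gamma'\le3/2$, and $\Gamma(v)=v$ for $|v|\ge1$. For $|s|\le1$ we have $\Gamma(s^q)=\gamma(s)$, where $\|\gamma\|_*<\infty$, so $\gamma$ is analytic for $|s|<2$. Hence $F:=\Gamma^{-1}$ is subanalytic. Applied to $F$, the method generates the points $x^k$, and $F(x^k)=v_k$.

It remains to estimate $v_k$. Let $\sigma:=\min_l|\sigma_l|$. The coefficient of $s^i$ in $1/\omega$ has absolute value at most $(2N/\sigma)^i$, so $\|Q\|_*\le(4N/\sigma)^q$. Also $\|\omega\|_*\le9^N\prod_l\sigma_l^{-2}$. With $\alpha_i:=\max\{0,-\log|v_i|\}$, we obtain

$$\alpha_{k+1}\le C_1(k+1)+\max_{i\le k}\alpha_i+\frac2q\sum_{i\le k}\alpha_i,$$

where $C_1$ depends only on $q$, and the maximum is $0$ for $k=0$. Since $q(\Lambda-1)^2=9>2\Lambda$, the number

$$\Lambda':=1+\frac{2\Lambda}{q(\Lambda-1)}$$

is less than $\Lambda$. Choose $C$ so that $C_1(k+1)\le C(\Lambda-\Lambda')\Lambda^k$ for all $k\ge0$. If $\alpha_i\le C\Lambda^i$ for $i\le k$, then

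$$\alpha_{k+1}\le C_1(k+1)+C\Lambda'\Lambda^k\le C\Lambda^{k+1}.$$

This proves the lower bound.

Finally, for small $s>0$ we have $Z(b,s^q)=\gamma(\tau)$, where $\tau=s\,(b-\gamma(\tau))^{1/q}$. If $a\ne\gamma(0)$, the implicit function theorem shows that $\tau$ is analytic in $(b,s)$ near $(a,0)$. Taking $E=\emptyset$, we conclude that $a$ is regular with index $q$. □

These functions satisfy Assumption 4.1. Taking $q\ge11$ therefore also shows that Assumption 4.2 cannot be omitted from Theorem 4.1.

## 6 Concluding Remarks

For subanalytic monotone inclusions, the existence of a solution is enough for Q-superlinear convergence with, eventually, one evaluation and one linear system per iteration. An error bound and strong semismoothness together raise the order to two. In both cases, a generic anchor takes the place of the identification of degenerate indices.

Three questions remain open.

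(i) For anchors of known index $q$, Algorithm EN attains the order $1+1/(18q)$. For odd $q$, no deterministic method can guarantee more than $1+3/\sqrt q$. What is the best order in dimensions greater than one?

(ii) We have not bounded the number or the cost of the restarts. Can they be bounded in terms of the distance from the anchor to the exceptional set?

(iii) Our proofs use Puiseux expansions. Do the results extend to data that are definable in larger o-minimal structures, such as the projection onto the exponential cone?

## References

[1] S. Basu and A. Mohammad-Nezhad, On the complexity of analyticity in semi-definite optimization, arXiv:2301.06257 (2023).

[2] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[3] R. Brent, S. Winograd and P. Wolfe, Optimal iterative processes for root-finding, *Numerische Mathematik* 20 (1973) 327–341.

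[4] V. Charisopoulos and D. Davis, A superlinearly convergent subgradient method for sharp semismooth problems, arXiv:2201.04611 (2022).

[5] S.-N. Chow, J. Mallet-Paret and J.A. Yorke, Finding zeroes of maps: Homotopy methods that are constructive with probability one, *Mathematics of Computation* 32 (1978) 887–899.

[6] H. Dan, N. Yamashita and M. Fukushima, A superlinearly convergent algorithm for the monotone nonlinear complementarity problem without uniqueness and nondegeneracy conditions, *Mathematics of Operations Research* 27 (2002) 743–754.

[7] C. Ding, F. Feng and X. Li, Semismooth Newton methods for degenerate polyhedral projection, arXiv:2607.12551 (2026).

[8] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Mathematical Journal* 84 (1996) 497–540.

[9] D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, Generic minimizing behavior in semialgebraic optimization, *SIAM Journal on Optimization* 26 (2016) 513–534.

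[10] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[11] A. Fischer, Local behavior of an iterative framework for generalized equations with nonisolated solutions, *Mathematical Programming* 94 (2002) 91–124.

[12] A. Fischer, M. Herrich, A.F. Izmailov and M.V. Solodov, Convergence conditions for Newton-type methods applied to complementarity systems with nonisolated solutions, *Computational Optimization and Applications* 63 (2016) 425–459.

[13] J. Hu, T. Tian, S. Pan and Z. Wen, On the local convergence of the semismooth Newton method for composite optimization, arXiv:2211.01127 (2022).

[14] M. Karapetyants, V. Kolmogorov and J. Zapata, A superlinear arclength endgame for corank-one singular polynomial systems, arXiv:2607.06329 (2026).

[15] C.-p. Lee and S.J. Wright, Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions, arXiv:2602.10470 (2026).

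[16] J.-M. Lion and J.-P. Rolin, Théorème de préparation pour les fonctions logarithmico-exponentielles, *Annales de l'Institut Fourier* 47 (1997) 859–884.

[17] A. Mohammad-Nezhad, P. Sampourmahani and T. Terlaky, Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization, arXiv:2611.07080 (2026).

[18] A.P. Morgan, A.J. Sommese and C.W. Wampler, A power series method for computing singular solutions to nonlinear analytic systems, *Numerische Mathematik* 63 (1992) 391–409.

[19] W. Pawłucki, Le théorème de Puiseux pour une application sous-analytique, *Bulletin of the Polish Academy of Sciences, Mathematics* 32 (1984) 555–560.

[20] L. Qi and J. Sun, A nonsmooth version of Newton's method, *Mathematical Programming* 58 (1993) 353–367.

[21] S.M. Robinson, Normal maps induced by linear transformations, *Mathematics of Operations Research* 17 (1992) 691–714.

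[22] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[23] J. Stoer, M. Wechs and S. Mizuno, High order infeasible-interior-point methods for solving sufficient linear complementarity problems, *Mathematics of Operations Research* 23 (1998) 832–862.

[24] D. Sun and J. Sun, Semismooth matrix-valued functions, *Mathematics of Operations Research* 27 (2002) 150–169.

[25] N. Yamashita and M. Fukushima, On the rate of convergence of the Levenberg-Marquardt method, *Computing Supplementum* 15 (2001) 239–249.
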